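# A Sharp Threshold for Hiding Statistical Inputs behind a Random Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kawano and Cao showed that a Gaussian initial state with a public law can replace part of the noise needed for $(0,\delta)$ differential privacy of Wasserstein-adjacent Gaussian inputs. Their saving disappears after finitely many steps, and for an unstable system their noise grows exponentially. We determine how far this can be improved for minimal linear time-invariant systems whose input is independent of the initial state. The least mean-square distortion over all mechanisms grows at most polynomially if and only if the initial covariance of the unstable modes dominates an explicit multiple of their backward controllability Gramian. In that case, if no pole lies on the unit circle and $\delta\le 3/4$, we find the exact optimal distortion per step. When the condition fails, we find the exact exponential growth rate. At a small relative distance $\eta$ below the threshold, with semisimple critical poles, the coefficient of this growth has order $\eta^{5/2}$, $\eta^2/\log(1/\eta)$ or $\eta^2$, according as one, two or at least three directions are critical.

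## I. Introduction

A sensor stream sent to an outside party carries information about the process driving the plant. Random perturbations can conceal that information, but they also degrade the stream for its legitimate users. The plant usually contains some randomness already, since its initial state is uncertain. A designer therefore needs to know how much artificial noise this randomness can replace, and how much distortion no design can avoid.

### A. Literature Review

Input and output perturbation of linear systems were developed in [2], [3], and a Bayesian version in [4]. Liu, Kawano and Cao [1] took the secret to be the probability law of the input. Their Theorem 3.5 counts a Gaussian initial state with a public law as part of the noise. It is a sufficient condition for white Gaussian noise, with no converse.

Using the randomness of the data for privacy is an older idea [5]. In particular, Chen and Ohrimenko [6] add only the Gaussian variance that the data lack. The closest work on unstable plants that we know is [7], where noise injected into the plant during the first few steps hides the initial state. We use the opposite exchange and leave the plant untouched.

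The exact calibration of Gaussian noise is due to Balle and Wang [8]. Optimal scalar noise for $(0,\delta)$ privacy was studied in [9]. Wei, Bienstock and Polychroniadou [10] proved an asymptotic optimality theorem for the Gaussian mechanism among additive mechanisms in high dimension. Appendix D uses rotational averaging, as they do. These calibration and optimality results do not involve a random initial state.

### B. Contribution

We keep the privacy definition of [1, Thm. 3.5] and optimize over all mechanisms, including nonlinear and noncausal ones that see the initial state. For minimal systems we obtain four results.

1. A matrix inequality decides whether the optimal distortion is polynomial or exponential in the horizon. It also identifies the exponential rate.
2. When the inequality holds, no pole lies on the unit circle and $\delta\le3/4$, a causal finite-dimensional filter attains the optimal asymptotic distortion per step.
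3. Just below the threshold, with semisimple critical poles, we find the order at which the exponential term appears. The construction uses a nonlinear deformation of the initial state.
4. For noise independent of the data and $\delta\le1/2$, an explicit formula gives the optimum within a factor $5$ at every horizon.

### C. Organization

Section II sets up the problem and Section III states the results. Section IV evaluates them for a scalar plant, and Section V concludes. The appendices contain the proofs.

### D. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For symmetric $S$, $\operatorname{Tr}_+(S)$ is the sum of its positive eigenvalues. The standard normal density and distribution function are $\phi$ and $\Phi$. The total variation distance is $\mathrm{TV}(P,Q)=\sup_S|P(S)-Q(S)|$, and $\mathcal W_p$ is the $p$-Wasserstein distance. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed problem data, but not on the horizon $t$ or on the small parameters $\eta,\epsilon$.

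## II. Problem Formulation

### A. A Motivating Example

Consider
$$x(s+1)=ax(s)+u(s),\qquad y(s)=x(s).\tag{1}$$
With $a=0.9$ this is the building model of [1]. With $a>1$ it describes a growing quantity fed by a private inflow. In that case
$$a^{-s}y(s)=x(0)+\sum_{i<s}a^{-i-1}u(i),$$
so noise of bounded variance cannot stop an observer from learning the right-hand side. An input change of norm $c$ can move this quantity by nearly $c/\sqrt{a^2-1}$. Only the uncertainty in $x(0)$ is left to conceal the change.

### B. System Description

Let
$$x(s+1)=Ax(s)+Bu(s),\qquad y(s)=Cx(s)+Du(s)$$
be controllable and observable, with $x(s)\in\mathbb R^n$ and $y(s)\in\mathbb R^q$. Stacking the times $0,\dots,t$ gives
$$Y_t=O_tx_0+N_tU_t.$$
Here $O_t$ has block rows $CA^s$. The $(s,i)$ block of $N_t$ is $CA^{s-i-1}B$ for $i<s$, is $D$ for $i=s$, and is zero otherwise.

The initial state $x_0$ is Gaussian with covariance $\Sigma\succeq0$ and is independent of the input. Its law is public and its realization is not. After subtracting a known trajectory, we take its mean to be zero.

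Choose real coordinates in which $A$ is block diagonal, with one block for each eigenvalue modulus, in decreasing order. Let $\mathcal R$ be the set of moduli greater than $1$. For $r\in\mathcal R$, let $A_r,B_r,\Sigma_r$ be the parts of $A,B,\Sigma$ belonging to all modes of modulus **at least** $r$. Their backward controllability Gramian is
$$W_r=\sum_{i\ge0}A_r^{-i-1}B_rB_r^\top(A_r^{-i-1})^\top\succ0.$$

### C. Definition of Differential Privacy

Fix $c>0$ and $\delta\in(0,1)$.

**Definition 2.1.** A *mechanism* is a randomized map from $(x_0,U_t)$ to $\hat Y_t\in\mathbb R^{(t+1)q}$. It is *private* if any two nondegenerate Gaussian laws of $U_t$ at $\mathcal W_2$ distance at most $c$ produce laws of $\hat Y_t$ at total variation distance at most $\delta$.

This is the $(0,\delta)$ differential privacy of [1]. The *distortion* of a mechanism is the supremum of $\mathbb E|\hat Y_t-Y_t|^2$ over these input laws. Let $\mathcal D_t$ be the infimum of the distortion over private mechanisms. Let $\mathcal D_t^{\rm ind}$ be the infimum over those of the form $\hat Y_t=Y_t+V_t$, where $V_t$ has any law and is independent of $(x_0,U_t)$.

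By [1, Thm. 3.5], white Gaussian noise of variance $\sigma^2$ is private if
$$\lambda_{\min}(O_t\Sigma O_t^\top)+\sigma^2\ge\frac{c^2\|N_t\|^2}{2\delta^2}.\tag{2}$$
The first term vanishes once $(t+1)q>n$. The right-hand side grows exponentially if $\mathcal R\neq\emptyset$.

**Problem 2.2.** Determine how $\mathcal D_t$ grows with $t$ and how it depends on $\Sigma$.

## III. Optimal Distortion with a Random Initial State

Put
$$\mu=2\Phi^{-1}\Big(\frac{1+\delta}2\Big),\qquad\kappa=\frac{c^2}{\mu^2}.$$
Thus $\kappa$ is the Gaussian variance at which a shift by $c$ has total variation exactly $\delta$ [8]. Call $r\in\mathcal R$ *masked* if
$$\Sigma_r\succeq\kappa W_r.\tag{3}$$
The matrices for a larger modulus are principal submatrices of those for a smaller one. Hence all moduli are masked exactly when (3) holds for the whole unstable part.

We begin with two lemmas. The first turns an arbitrary mechanism into an anti-concentration statement, by averaging over translations in the manner of the Hunt–Stein theorem [11].

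**Lemma 3.1.** If a private mechanism has distortion $d<\infty$, there is a random vector $T$, jointly distributed with $x_0$, such that $\mathbb E|T-O_tx_0|^2\le d$ and
$$\mathbb P(\theta^\top T\in I)\le\delta\tag{4}$$
for every vector $\theta$ and every open interval $I$ of length at most $c|N_t^\top\theta|$.

*Proof:* See Appendix A.

For the second lemma, split $A=\operatorname{diag}(A_+,A_-)$, where $A_+$ is some $A_r$ or is empty. Split $B$, $C$, $O_t=[O_t^+\ O_t^-]$ and $x_0=(x_+,x_-)$ accordingly. Define
$$Ku=\sum_{i\ge0}A_+^{-i-1}B_+u(i),\qquad
G_j=\begin{cases}C_-A_-^{j-1}B_-,&j\ge1,\\ D-C_+A_+^{-1}B_+,&j=0,\\ -C_+A_+^{j-1}B_+,&j\le-1.\end{cases}$$
Let $K_t$ consist of the first $t+1$ block columns of $K$, and let $R_t=[G_{s-i}]_{s,i=0}^t$. Comparing blocks shows that
$$N_t=O_t^+K_t+R_t.\tag{5}$$

**Lemma 3.2.** Suppose $A_+$ is empty or equals $A_r$ for a masked $r$. There is a causal mechanism $\hat y=y+v$, private at every horizon, with
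$$v(s)=\sum_{i\ge0}G_{s-i}w(i)-C_-A_-^sx_-,\tag{6}$$
where the $w(i)$ are i.i.d. $\mathcal N(0,\kappa I)$. The noise $v$ is generated by an $n$-dimensional time-invariant filter whose initialization depends on $x_0$. Privacy holds even for arbitrary input laws at $\mathcal W_1$ distance at most $c$.

*Proof:* See Appendix B.

The mechanism simulates a plant with input noise $w$ and a less variable initial state. It conditions these so that the simulated and true plants have the same exponentially growing component in the masked modes.

**Theorem 3.3 (threshold and growth rate).**

(i) If every $r\in\mathcal R$ is masked, then $\mathcal D_t=O(t^{2n})$. If also $A$ has no eigenvalue on the unit circle, then $\mathcal D_t=O(t)$.

(ii) Otherwise let $r$ be the largest modulus in $\mathcal R$ that is not masked. Then
$$\lim_{t\to\infty}\mathcal D_t^{1/(2t)}=r.$$
If the eigenvalues of modulus $r$ are semisimple, then $\mathcal D_t\asymp r^{2t}$ for large $t$.

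*Proof:* See Appendix C.

Thus the growth rate decreases in jumps, from one pole modulus to a smaller one, as the initial covariance increases. In the linear regime the leading constant can be identified as well.

**Theorem 3.4 (exact distortion per step).** Suppose every $r\in\mathcal R$ is masked, $A$ has no eigenvalue on the unit circle, and $\delta\le3/4$. With $G(z)=C(zI-A)^{-1}B+D$,
$$\lim_{t\to\infty}\frac{\mathcal D_t}{t}=\frac{\kappa}{2\pi}\int_0^{2\pi}\|G(e^{\mathrm i\omega})\|_F^2\,d\omega .$$
The mechanism of Lemma 3.2, with $A_+$ the whole unstable part, attains this limit.

*Proof:* See Appendix D.

The limit does not depend on $\Sigma$. Once (3) holds, more initial randomness gives no further saving per step. For a stable system it gives none at all.

We next describe how the exponential term appears when (3) barely fails.

**Theorem 3.5 (critical exponents).** Let $r\in\mathcal R$, with the eigenvalues of modulus $r$ semisimple. Let $\Sigma^*$ be a covariance such that

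- $\Sigma_r^*-\kappa W_r$ is positive semidefinite with a kernel of dimension $k\ge1$;
- $\Sigma^*_{r'}\succ\kappa W_{r'}$ for all $r'>r$ in $\mathcal R$.

Take $\Sigma=(1-\eta)\Sigma^*$. There are $c_1,c_2,\eta_0>0$ such that, for $0<\eta<\eta_0$,
$$c_1\omega_k(\eta)\le\liminf_{t\to\infty}\frac{\mathcal D_t}{r^{2t}}\le\limsup_{t\to\infty}\frac{\mathcal D_t}{r^{2t}}\le c_2\omega_k(\eta),$$
where
$$\omega_k(\eta)=\begin{cases}\eta^{5/2},&k=1,\\ \eta^2/\log(1/\eta),&k=2,\\ \eta^2,&k\ge3.\end{cases}$$

*Proof:* See Appendix E.

If $\Sigma^*$ satisfies all the inequalities (3), but not all strictly, then the two listed conditions hold for exactly one $r$.

The last two results concern independent noise, the architecture used in [1].

**Theorem 3.6.** Let $S_t=\kappa N_tN_t^\top-O_t\Sigma O_t^\top$. At every horizon,
$$\tfrac13e^{-\mu^2/4}\operatorname{Tr}_+(S_t)\le\mathcal D_t^{\rm ind}\le\operatorname{Tr}_+(S_t).$$
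The constant on the left exceeds $1/5$ when $\delta\le1/2$.

**Corollary 3.7.** Suppose $A$ has no eigenvalue on the unit circle and $\Sigma_r\succ\kappa W_r$ for all $r\in\mathcal R$. Then independent white Gaussian noise of one fixed variance is private at every horizon.

*Proof:* See Appendix F for both statements.

## IV. Numerical Examples

Return to (1) with the values $c=2.02$, $\delta=0.1$ and $\Sigma=10$ from [1], keeping $c$ fixed as $t$ grows. Then $\kappa\approx64.6$.

For $a=0.9$, the variance required by (2) tends to $20402$. By Theorem 3.4, the optimal distortion per step is $\kappa/(1-a^2)\approx340$.

For $a>1$ the Gramian is $W=1/(a^2-1)$, so (3) reads
$$a\ge a_c:=\sqrt{1+\kappa/\Sigma}\approx2.73.$$
The optimal distortion is therefore linear in $t$ for $0<a<1$, exponential for $1<a<a_c$, and **linear again** for $a\ge a_c$. At $a=a_c$ the filter of Lemma 3.2 is
$$v(0)=-x_0,\qquad v(s+1)=\big(v(s)+\sqrt\kappa\,\xi(s)\big)/a,$$
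where $x_0$ is the centered initial state and the $\xi(s)$ are independent standard normals.

Now fix $a>1$ and vary $\Sigma$. Summing a geometric series gives
$$S_t=(\kappa W-\Sigma)O_tO_t^\top-\kappa WQ_t,\qquad Q_t=[a^{|i-j|}]_{i,j=0}^t.$$
The trace norm of $Q_t$ is at most the sum of its entries, which is $O(a^t)$. Testing on $(1,0,\dots,0,-1)/\sqrt2$ gives $\operatorname{Tr}_+(-Q_t)\ge a^t-1$. The results of Section III then yield the following orders of total distortion. In the last column $\eta$ is small and $t$ is large depending on $\eta$.

| Mechanism | $\Sigma>\kappa W$ | $\Sigma=\kappa W$ | $\Sigma=(1-\eta)\kappa W$ |
|---|---|---|---|
| Rule (2) | $ta^{2t}$ | $ta^{2t}$ | $ta^{2t}$ |
| Best independent noise | $t$ | $a^t$ | $\eta\,a^{2t}$ |
| Best mechanism | $t$ | $t$ | $\eta^{5/2}a^{2t}$ |

At the threshold, every independent noise law is exponentially worse than noise correlated with the initial state.

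## V. Conclusion

For minimal linear systems, condition (3) is the exact boundary between polynomial and exponential distortion under $(0,\delta)$ privacy. Outside this region, no mechanism can beat the growth rate of the fastest unmasked modulus. As in [1], the input is independent of the initial state, so feedback inputs are not covered. We have not determined the polynomial factors caused by Jordan blocks, or treated $(\varepsilon,\delta)$ privacy with $\varepsilon>0$.

## Appendix A: Proof of Lemma 3.1

Let $M$ be the mechanism. Take $Z\sim\mathcal N(0,j^2I)$ and $\xi\sim\mathcal N(0,j^{-2}I)$, independent of each other and of $x_0$. Set
$$T_j=M(x_0,Z+\xi)-N_tZ.$$
The input $Z+\xi$ is Gaussian, so
$$\big(\mathbb E|T_j-O_tx_0|^2\big)^{1/2}\le\sqrt d+\|N_t\|_F/j.$$

Let $|h|\le c$. For each $z$, privacy applies to $\mathcal N(z,j^{-2}I)$ and $\mathcal N(z+h,j^{-2}I)$. Averaging over $z$ shows that $T_j$ is within $\delta$ in total variation of
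$$\big[M(x_0,Z+h+\xi)-N_t(Z+h)\big]+N_th.$$
This vector is within $\mathrm{TV}(Z+h,Z)\le c/j$ of $T_j+N_th$.

Assume $N_t^\top\theta\ne0$, since otherwise (4) is trivial. Choose $h=cN_t^\top\theta/|N_t^\top\theta|$ and test on the half-space $\{y:\theta^\top y\le b\}$. This gives
$$\mathbb P\big(b-c|N_t^\top\theta|<\theta^\top T_j\le b\big)\le\delta+c/j.$$
The pairs $(x_0,T_j)$ are tight. By the portmanteau theorem, any subsequential limit in law has both required properties. ∎

## Appendix B: Proof of Lemma 3.2

*Construction.* Consider independent variables $\tilde x\sim\mathcal N(0,\Sigma_r-\kappa W_r)$ and $w(i)\sim\mathcal N(0,\kappa I)$, $i\ge0$. Since $KK^\top=W_r$, the sum $\tilde x+Kw$ has the law of $x_+$. Given $x_0$, draw $(\tilde x,w)$ from its conditional law given
$$\tilde x+Kw=x_+.\tag{7}$$
Unconditionally, $(\tilde x,w)$ keeps its original law and is independent of the input. If $A_+$ is empty, there is no $\tilde x$ and no conditioning.

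Release the response of the system to the initial state $(\tilde x,0)$ and the input $u+w$. Its difference from $y(s)$ is
$$C_+A_+^s(\tilde x+Kw-x_+)+\sum_{i\ge0}G_{s-i}w(i)-C_-A_-^sx_-.$$
By (7), this equals (6).

*Privacy.* The release is a function of $\tilde x$ and $U_t+w_{0:t}$. We use a coupling argument, as in the Wasserstein mechanism of [12]. Couple the two inputs so that $\mathbb E|U_t-U_t'|\le c$. Convexity of total variation, and concavity of $\Phi$ on $[0,\infty)$, bound the distance between the releases by
$$\mathbb E\Big[2\Phi\Big(\frac{|U_t-U_t'|}{2\sqrt\kappa}\Big)-1\Big]\le2\Phi(\mu/2)-1=\delta.\tag{8}$$
Since $\mathcal W_1\le\mathcal W_2$, the mechanism is private.

*Realization.* Let $e(s)$ be the simulated state minus the true state. Then
$$e(s+1)=Ae(s)+Bw(s),\qquad v(s)=Ce(s)+Dw(s).$$
By (7), $e_+(s)=-\sum_{i\ge s}A_+^{s-i-1}B_+w(i)$. Put $F=A_+^{-1}B_+$. Gaussian conditioning shows that, given $x_0$, $\tilde x$ and $w(0),\dots,w(s-1)$,
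$$w(s)\sim\mathcal N\big(-F^\top W_r^{-1}e_+(s),\ \kappa(I-F^\top W_r^{-1}F)\big).$$
This is the required filter. Its gain is the classical minimum-energy feedback for $(A_+,B_+)$ [13]. Generating a conditioned linear system by feedback is the stochastic bridge idea of [14]. ∎

## Appendix C: Proof of Theorem 3.3

*Upper bounds.* Let $A_+$ contain exactly the masked moduli. By (6),
$$\big(\mathbb E|v(s)|^2\big)^{1/2}\le\Big(\kappa\sum_{j\le s}\|G_j\|_F^2\Big)^{1/2}+O(\|A_-^s\|).\tag{9}$$
The sum over $j\le0$ converges, so
$$\mathcal D_t\lesssim\sum_{s=0}^t\Big(1+\sum_{j=0}^s\|A_-^j\|^2\Big).$$
In case (i), $\|A_-^j\|\lesssim(1+j)^{n-1}$, with exponential decay if no eigenvalue lies on the unit circle. In case (ii), $\|A_-^j\|\lesssim(1+j)^{n-1}r^j$, and the polynomial factor is absent in the semisimple case. All the upper bounds follow.

*Lower bound.* Now take $A_+=A_r$, and let $\tau=t-n+1\ge1$. The last $n$ outputs equal
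$$O_{n-1}x(\tau)+N_{n-1}[u(\tau);\dots;u(t)].$$
Define a linear map $L_t$ that selects these outputs, applies a left inverse of $O_{n-1}$, keeps the $+$ coordinates, and multiplies by $A_r^{-\tau}$. The first $\tau$ block columns of $L_tN_t$ form $K_{t-n}$. Hence
$$L_tO_tx_0=x_+,\qquad\|L_t\|\lesssim\|A_r^{-t}\|,\qquad L_tN_tN_t^\top L_t^\top\succeq K_{t-n}K_{t-n}^\top\to W_r.\tag{10}$$

Since $r$ is not masked, there are a unit vector $e$ and numbers $h_1,h_2$ with
$$\mu\sqrt{e^\top\Sigma_re}<h_1<h_2<c\sqrt{e^\top W_re}.$$
Then $\delta_1:=\mathbb P(|e^\top x_+|\le h_1/2)>\delta$.

Take a private mechanism of distortion $d$, and take $T$ from Lemma 3.1. For large $t$, (4) and (10) give $\mathbb P(|e^\top L_tT|<h_2/2)\le\delta$. Therefore
$$\|L_t\|^2d\ge\mathbb E|e^\top L_tT-e^\top x_+|^2\ge(\delta_1-\delta)(h_2-h_1)^2/4.$$
Thus $\mathcal D_t\gtrsim\|A_r^{-t}\|^{-2}$. Finally, $\|A_r^{-t}\|\lesssim t^{n-1}r^{-t}$, again without the polynomial factor in the semisimple case. ∎

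## Appendix D: Proof of Theorem 3.4

Let $A_+$ be the whole unstable part. On the unit circle $G(z)=\sum_jG_jz^{-j}$, and the coefficients decay exponentially. Put $\mathcal G=\sum_j\|G_j\|_F^2$. By Parseval's identity, the claimed limit is $\kappa\mathcal G$. The upper bound follows from (9). We also have
$$\sup_t\|R_t\|<\infty,\qquad\|R_t\|_F^2/t\to\mathcal G.\tag{11}$$

*A tangent bound.* Define
$$p(\lambda)=2\Phi\big(\mu/(2\sqrt\lambda)\big)-1,\qquad p(0)=1.\tag{12}$$
With $y=\mu/(2\sqrt\lambda)$ we have $p'(\lambda)=-4y^3\phi(y)/\mu^2$. So $p$ is concave on $[0,\mu^2/12]$ and convex afterwards. Since $\delta\le3/4$, the point $1$ lies in the convex part.

The tangent there is $\delta-\beta(\lambda-1)$, where $\beta=(\mu/2)\phi(\mu/2)<1/4$. It lies below $p$ on the convex part and at $0$, hence everywhere.

*A moment bound.* Suppose $\xi\in\mathbb R^m$ satisfies $\mathbb P(|e^\top\xi|<\mu/2)\le\delta$ for all unit vectors $e$. Fix $\epsilon\in(0,1/2)$, and let $Z\sim\mathcal N(0,I_m)$ be independent of $\xi$. Chebyshev's inequality for $|Z|^2$ gives
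$$\delta\ge\mathbb P\big(|Z^\top\xi|<\mu|Z|/2\big)\ge\mathbb E\,p\Big(\frac{|\xi|^2}{(1-\epsilon)m}\Big)-\frac2{\epsilon^2m}.$$
By the tangent bound, we can fix $m$, depending only on $\epsilon$ and $\delta$, such that every such $\xi$ satisfies
$$\mathbb E|\xi|^2\ge(1-2\epsilon)m.\tag{13}$$

*Application.* Take $d$ and $T$ as in Lemma 3.1. Let $\Pi$ project orthogonally onto the complement of the range of $O_t$. Let $s_i>0$ be the nonzero singular values of $\Pi N_t$, with left singular vectors $a_i$. Put
$$\xi_i=\frac{a_i^\top T}{\sqrt\kappa\,s_i}.$$
By (4), any $m$ of these variables form a vector to which (13) applies. Hence fewer than $m$ indices have $\mathbb E\xi_i^2<1-2\epsilon$.

We have $a_i^\top O_t=0$. Also $\Pi N_t=\Pi R_t$ by (5), and $I-\Pi$ has rank at most $n$. Consequently
$$d\ge\kappa\sum_is_i^2\,\mathbb E\xi_i^2\ge(1-2\epsilon)\kappa\big(\|R_t\|_F^2-(n+m)\|R_t\|^2\big).$$
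Apply (11), and then let $\epsilon\to0$. ∎

## Appendix E: Proof of Theorem 3.5

Take $A_+=A_r$ and define
$$X=\Sigma_r^{-1/2}x_+\sim\mathcal N(0,I),\qquad H=\sqrt\kappa\,(\Sigma_r^*)^{-1/2}K,\qquad\mu_\eta=\frac\mu{\sqrt{1-\eta}}.$$
Then $HH^\top\preceq I$, and its eigenspace $E$ for the eigenvalue $1$ has dimension $k$. We identify $E$ with $\mathbb R^k$. Subscripts $E$ and $\perp$ denote orthogonal projection onto $E$ and $E^\perp$.

### 1. Lower bound

Take $d$ and $T$ from Lemma 3.1, and put $T'=(\Sigma_r^{-1/2}L_tT)_E$. By (10),
$$\varrho^2:=\mathbb E|T'-X_E|^2\lesssim r^{-2t}d.$$
Let $h=\mu(1+\eta/4)$, which is less than $\mu_\eta$. For large $t$, (4) and (10) show that $e^\top T'$ gives mass at most $\delta$ to every open interval of length $h$, for every unit $e\in E$.

Set $\sigma^2=\eta/4$ and
$$\psi(y)=\Phi\Big(\frac{y+h/2}\sigma\Big)-\Phi\Big(\frac{y-h/2}\sigma\Big),\qquad\Psi(x)=\mathbb E_e\,\psi(e^\top x),$$
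where $e$ is uniform on the unit sphere of $E$. The function $\psi$ is an average of indicators of open intervals of length $h$. Hence $\mathbb E\Psi(T')\le\delta$. On the other hand,
$$\mathbb E\Psi(X_E)-\delta=2\Phi\big(\tfrac\mu2\sqrt{1+\eta/4}\big)-1-\delta\gtrsim\eta.$$

We have $\|\psi'\|_1\le2$, $\|\psi'\|_\infty\le1/\sigma$ and $\|\psi''\|_\infty\le1/\sigma^2$. Taylor's formula at $X_E$ and the Cauchy–Schwarz inequality give
$$\eta\lesssim\varrho\sqrt{\mathcal I}+\varrho^2/\eta,\qquad\mathcal I=\mathbb E|\nabla\Psi(X_E)|^2.\tag{14}$$

If unit vectors $e,e'$ make an angle $\vartheta\in(0,\pi)$, the joint density of $(e^\top X_E,e'^\top X_E)$ is at most $1/(2\pi\sin\vartheta)$. Combining this with the bounds on $\psi'$ gives, for every angle,
$$\mathbb E\big|\psi'(e^\top X_E)\psi'(e'^\top X_E)\big|\le\min\{1/\sin\vartheta,\ 1/\sigma\}.$$
Average over independent $e,e'$. For $k\ge2$ the angle has density proportional to $\sin^{k-2}\vartheta$. Therefore
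$$\mathcal I\lesssim\begin{cases}\eta^{-1/2},&k=1,\\ \log(1/\eta),&k=2,\\ 1,&k\ge3.\end{cases}$$
By (14), $\varrho^2\gtrsim\eta^2/\max\{1,\mathcal I\}\gtrsim\omega_k(\eta)$. This proves the lower bound.

### 2. A deformation of the Gaussian law

**Lemma E.1.** Fix $\epsilon>0$. For all small $\eta$ there is a smooth radial vector field $\Delta$ on $\mathbb R^k$, supported in $\{\mu/4\le|x|\le\mu\}$, such that
$$\|\Delta\|_{C^2}\le\epsilon,\qquad\|\Delta\|_\infty^2=o(\eta),\qquad\mathbb E|\Delta(X_E)|^2\le C_\epsilon\,\omega_k(\eta).$$
Moreover, the first coordinate of $\tilde X_E=X_E+\Delta(X_E)$ satisfies
$$\mathbb P(|\tilde X_{E,1}|\le\mu_\eta/2)\le\delta-\eta.\tag{15}$$

*Proof.* Put $b=\mu_\eta/2$. Without deformation, the probability in (15) is $\delta+O(\eta)$. We move each point of radius $\rho$ outward by a distance $\nu(\rho)\ge0$. In each case below the probability decreases by at least a fixed multiple of $M\eta$, so a large constant $M$ gives (15).

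*Case $k=1$.* Let $0\le\chi\le1$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Put
$$\nu(\rho)=M\eta\,\chi\Big(\frac{\rho-b}{M'\sqrt\eta}\Big).$$
The $C^2$ bound holds when the constant $M'$ is large and $\eta$ is small. The map $x\mapsto x+\Delta(x)$ is then increasing, and $|\tilde X_E|\le b$ exactly when $|X_E|\le b-M\eta$. This gives the required decrease. The displacement has order $\eta$ and is supported on a set of length of order $\sqrt\eta$. Its second moment therefore has order $\eta^{5/2}$.

*Case $k=2$.* Given the radius $\rho$, the conditional probability of the slab $\{|x_1|\le b\}$ is
$$\frac2\pi\arcsin\min\{1,b/\rho\}.$$
For $0<y=\rho-b\le\mu$, its derivative is negative with magnitude of order $y^{-1/2}$.

Put $y_0=\eta^{1/4}$. Choose a smooth $\chi$ supported in $[y_0,\mu/4]$, equal to $y^{-1/2}$ on $[2y_0,\mu/8]$, and satisfying
$$0\le\chi(y)\le y^{-1/2},\qquad|\chi^{(j)}|\lesssim y_0^{-1/2-j}\quad(j\le2).$$
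Set $\nu(\rho)=\alpha\chi(\rho-b)$ with $\alpha=M\eta/\log(1/\eta)$. Then $\|\Delta\|_{C^2}\lesssim\alpha\eta^{-5/8}\to0$ and $\|\Delta\|_\infty^2\lesssim\alpha^2\eta^{-1/4}=o(\eta)$.

For small $\eta$ we have $\nu\le y$ on the support. So the probability decreases by at least a constant times
$$\alpha\int_{2y_0}^{\mu/8}\frac{dy}y\asymp M\eta.$$
The second moment is at most a constant times $\alpha^2\log(1/\eta)$, as required.

*Case $k\ge3$.* Take $\nu=M\eta\chi$ for a fixed nonzero smooth $\chi\ge0$ supported in $[2\mu/3,3\mu/4]$. Near this interval, the conditional probability of the slab has a negative derivative bounded away from zero. All the claims follow. ∎

### 3. The mechanism and its distortion

Let $\mathcal V$ be the invariant subspace of $A_r$ belonging to modulus exactly $r$. The projection of $(\Sigma_r^*)^{-1/2}\mathcal V$ onto $E$ is surjective. Otherwise some nonzero $e\in E$ would make $\theta=(\Sigma_r^*)^{-1/2}e$ orthogonal to $\mathcal V$. Then $\theta$ would be supported on larger moduli and satisfy $\theta^\top(\Sigma_r^*-\kappa W_r)\theta=0$, contrary to the hypothesis.

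Fix a linear right inverse $J:E\to(\Sigma_r^*)^{-1/2}\mathcal V$ of this projection, and put
$$\tilde X=X+J\Delta(X_E).$$
Its projection onto $E$ is the vector in Lemma E.1, and $\Sigma_r^{1/2}(\tilde X-X)\in\mathcal V$.

The operator $H_E$ has orthonormal rows, and $H_\perp H_E^\top=0$. Hence $\Pi=I-H_E^\top H_E$ is an orthogonal projection on square-summable sequences. It satisfies $H_\perp=H_\perp\Pi$, and $\gamma:=\|H_\perp\|^2<1$.

Extend $\bar U=U_t/\sqrt{\kappa(1-\eta)}$ by zeros. Let $\xi$ be an independent standard Gaussian vector, put $\sigma_0^2=2/(1-\gamma)$, and form
$$Z_1=\tilde X+H\bar U,\qquad Z_2=(\Pi\bar U)_{0:t}+\sigma_0\xi.$$
Release
$$\hat Y_t=O_t^+\Sigma_r^{1/2}Z_1+\sqrt{\kappa(1-\eta)}\,R_t\big(Z_2+(H_E^\top Z_{1,E})_{0:t}\big).$$
By (5), the error is
$$O_t^+\Sigma_r^{1/2}(\tilde X-X)+\sqrt{\kappa(1-\eta)}\,R_t\big(\sigma_0\xi+(H_E^\top\tilde X_E)_{0:t}\big)-O_t^-x_-.$$
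By semisimplicity, the first term has second moment at most a constant times $r^{2t}\omega_k(\eta)$. The other two have second moment $o(r^{2t})$, because $r>1$ and $A_-$ has spectral radius less than $r$.

### 4. Privacy

It remains to show that $(Z_1,Z_2)$ is private when $\epsilon$ is a small fixed number and $\eta$ is small.

For small $\epsilon$, the map $x\mapsto x+\Delta(x)$ is a diffeomorphism. By change of variables, $\tilde X_E$ has density $f=\phi_ke^g$. Here $\phi_k$ is the standard Gaussian density, and $g$ is radial, supported in the annulus of Lemma E.1, with $\|g\|_{C^1}=O(\epsilon)$. In particular, $f$ is radially decreasing.

With an independent standard normal $Z$, define
$$F(\alpha,\beta)=\mathrm{TV}\big((\tilde X_E,Z),\ (\tilde X_E+\alpha e_1,Z+\sqrt\beta)\big),\qquad\Lambda(y)=2\Phi(\sqrt y/2)-1.$$
Since $\|f-\phi_k\|_1=O(\epsilon)$, we have uniformly
$$F(\alpha,\beta)=\Lambda(\alpha^2+\beta)+O(\epsilon).\tag{16}$$
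Radial monotonicity gives $F(\alpha,0)=\mathbb P(|\tilde X_{E,1}|\le\alpha/2)$, which is increasing and concave in $\alpha$.

For $\mu/4\le\alpha\le2\mu$ and $\beta>0$, we claim that
$$\frac{\partial F(\alpha,0)}{\partial(\alpha^2)}=\Lambda'(\alpha^2)+O(\epsilon),\qquad\frac{\partial F(\alpha,\beta)}{\partial\beta}=\Lambda'(\alpha^2+\beta)+O(\epsilon).\tag{17}$$
The first formula follows from $f=\phi_k(1+O(\epsilon))$.

For the second, write
$$F(\alpha,\beta)=\mathbb E\,\varphi\big(\ell(\tilde X_E)+\beta/2+\sqrt\beta Z\big),\qquad\varphi(y)=\max\{0,1-e^{-y}\},$$
where
$$\ell(x)=\log\frac{f(x)}{f(x-\alpha e_1)}=\frac{\alpha^2}2-\alpha x_1+g(x)-g(x-\alpha e_1).$$
As a distribution, $\varphi''+\varphi'$ is the unit mass at zero. By the heat equation, $\partial_\beta F$ is therefore half the density at zero of the argument of $\varphi$.

Now $\ell=\alpha^2/2-\alpha x_1+O(\epsilon)$ and $\partial_1\ell=-\alpha+O(\epsilon)$. Changing variables in $x_1$ shows that the density of $\ell(\tilde X_E)$ is uniformly within $O(\epsilon)$ of that of $\mathcal N(\alpha^2/2,\alpha^2)$. Convolution preserves this bound, which proves (17).

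*Deterministic input differences.* Consider two values of $\bar U$ that differ by $h$. Put
$$\rho=|h|,\qquad\alpha=|H_Eh|,\qquad m=\rho^2-\alpha^2=|\Pi h|^2.$$
Given $Z_{1,E}$, the vector $(Z_{1,\perp},Z_2/\sigma_0)$ is Gaussian with identity covariance under either input. The two conditional means differ by at most
$$\sqrt{(1+\gamma)m/2}+2\|J\|\|\Delta\|_\infty.$$
Fix $\gamma'\in((1+\gamma)/2,1)$. The square of this bound is at most $\beta:=\gamma'm+\zeta$, where $\zeta=O(\|\Delta\|_\infty^2)=o(\eta)$ does not depend on $h$.

By data processing, the $L^1$ distance between two weighted Gaussian densities with identity covariance is nondecreasing in the distance between their means. Apply this at each value of $Z_{1,E}$. The two laws of $(Z_1,Z_2)$ are then at total variation distance at most $F(\alpha,\beta)$.

Let $\Theta$ be the tangent line to $F(\cdot,0)$ at $\mu_\eta$. We show that
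$$F(\alpha,\beta)\le\Theta(\rho)+O(\zeta).\tag{18}$$

- Suppose $\mu/2\le\rho\le2\mu$ and $\alpha\ge\mu/4$. Integrating (17) gives
$$F(\alpha,\beta)-F(\rho,0)\le\Lambda\big(\rho^2-(1-\gamma')m+\zeta\big)-\Lambda(\rho^2)+O(\epsilon)(m+\zeta).$$
On the relevant interval, $\Lambda'$ lies between two positive constants. For small $\epsilon$, the right-hand side is thus at most $O(\zeta)$. Concavity gives $F(\rho,0)\le\Theta(\rho)$.

- Suppose $\mu/2\le\rho\le2\mu$ and $\alpha<\mu/4$. Then $m\ge3\mu^2/16$. For small $\epsilon$ and $\eta$, (16) gives $F(\alpha,\beta)\le F(\rho,0)\le\Theta(\rho)$.

- Suppose $\rho\notin[\mu/2,2\mu]$. The function $\rho\mapsto\Lambda(\rho^2)$ is strictly concave. On this set, its tangent at $\mu$ exceeds it by at least a positive constant times $1+\rho$. The coefficients of $\Theta$ differ from those of that tangent by $O(\epsilon+\eta)$. Also $F(\alpha,\beta)\le\Lambda(\rho^2)+O(\epsilon+\sqrt\zeta)$ by (16). So (18) holds for small $\epsilon$ and $\eta$.

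*Adjacent input laws.* These can be coupled so that $\mathbb E|h|\le\mu_\eta$. Since $\Theta$ is affine and increasing, (18) and (15) bound the total variation distance between the releases by
$$\Theta(\mu_\eta)+O(\zeta)\le\delta-\eta+o(\eta)\le\delta.$$
This proves the upper bound. ∎

## Appendix F: Proofs of Theorem 3.6 and Corollary 3.7

*Upper bound.* Let $V_t$ be centered Gaussian with covariance $\Sigma_V\succeq S_t$. Then $O_tx_0+V_t$ has the law of $N_tw$ plus an independent Gaussian vector, where $w\sim\mathcal N(0,\kappa I)$. The mechanism is private by (8). Taking $\Sigma_V$ to be the positive part of $S_t$ proves the upper bound.

*Lower bound.* Let $V_t$ be any private independent noise. Apply privacy to $\mathcal N(0,\epsilon I)$ and $\mathcal N(h,\epsilon I)$ with $|h|\le c$, and let $\epsilon\to0$. As in Appendix A, $T=O_tx_0+V_t$ satisfies (4).

Let $\theta$ be a unit eigenvector of $S_t$ with a positive eigenvalue. Divide $\theta^\top O_tx_0$ and $\theta^\top V_t$ by $\sqrt\kappa|N_t^\top\theta|$, obtaining independent variables $X\sim\mathcal N(0,\lambda)$ and $V$, with $\lambda<1$. Every open interval of length $\mu$ has probability at most $\delta$ under $X+V$.

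Adding an independent Gaussian preserves this property. So we may raise the variance of $X$ to $\lambda'=\max\{\lambda,1/2\}$. With $p$ as in (12), symmetry of the interval and Jensen's inequality give
$$\delta\ge\mathbb P(|X+V|<\mu/2)\ge p(\lambda')\,\mathbb Ee^{-V^2/(2\lambda')}\ge p(\lambda')\,e^{-\mathbb EV^2/(2\lambda')}.$$
For $l\in[1/2,1]$ and $y=\mu/(2\sqrt l)$,
$$-\frac{d\log p(l)}{d\log l}=\frac{y\phi(y)}{2\Phi(y)-1}\ge\tfrac12e^{-y^2/2}\ge\tfrac12e^{-\mu^2/4}.$$
Since $p(1)=\delta$, it follows that
$$\mathbb EV^2\ge e^{-\mu^2/4}\lambda'\log(1/\lambda')\ge\tfrac13e^{-\mu^2/4}(1-\lambda).$$
Undoing the normalization gives $\mathbb E(\theta^\top V_t)^2\ge\frac13e^{-\mu^2/4}\,\theta^\top S_t\theta$. Summing over orthonormal eigenvectors with positive eigenvalues proves the lower bound. For $\delta\le1/2$ we have $\mu/2<0.675$, so the constant exceeds $1/5$.

*The corollary.* Let $A_+$ be the whole unstable part. Then $\|R_t\|$ and $\|O_t^-\|$ are bounded in $t$. By (5), strictness in (3) and the triangle inequality, there are constants $0\le\gamma<1$ and $M$ such that
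$$\sqrt\kappa\,|N_t^\top\theta|\le\gamma|\Sigma^{1/2}O_t^\top\theta|+M|\theta|$$
for all $t$ and $\theta$. The Cauchy–Schwarz inequality gives $S_t\preceq M^2(1-\gamma^2)^{-1}I$. By the first paragraph, white Gaussian noise of variance $M^2/(1-\gamma^2)$ is private at every horizon. ∎
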